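# Fractional Underdamped Langevin Dynamics: An Elementary Proof that the Gibbs Measure is Invariant

Claude

*Autonomous unpublished manuscript*

## Abstract

Fractional underdamped Langevin dynamics (FULD) was proposed by Şimşekli, Zhu, Teh and Gürbüzbalaban to remove the bias that heavy-tailed noise causes in momentum methods. Their main theorem says that FULD preserves the Boltzmann-Gibbs measure. Their proof checks that the Gibbs density is a stationary solution of a fractional Fokker-Planck equation, and a further theorem is needed to get from there to invariance. In this note, we give a short direct proof that needs neither the equation nor such a theorem. We show that one implicit Euler step of size $\eta$ changes a smoothed Gibbs density by a factor $1+O(\eta^2)$ on any ball. Iterating, we find that the process started from the Gibbs measure has a law dominated by that measure, hence equal to it. The argument covers all $\alpha\in(0,2]$ at once, for general kinetic energies and without growth conditions.

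## 1. Introduction

Stochastic gradient descent with momentum, applied to a loss $f:\mathbb R^d\to\mathbb R$, is often modeled by the underdamped Langevin dynamics. With Brownian noise, the stationary density of the position is proportional to $e^{-\beta f}$, so its modes are the minima of $f$. With heavy-tailed noise the modes can move. To keep them in place, Şimşekli et al. (2020) introduced the stochastic differential equation (SDE)

$$
\begin{aligned}
\mathrm d\mathbf v_t&=-\big(\gamma\,c(\mathbf v_{t-},\alpha)+\nabla f(\mathbf x_t)\big)\,\mathrm dt+(\gamma/\beta)^{1/\alpha}\,\mathrm d\mathrm L^\alpha_t,\\
\mathrm d\mathbf x_t&=\nabla g(\mathbf v_t)\,\mathrm dt.
\end{aligned}\tag{1}
$$

Here $\gamma>0$ is the friction, $\beta>0$ is the inverse temperature, $g$ is a kinetic energy, and $\mathrm L^\alpha$ is an $\alpha$-stable Lévy motion. Their Theorem 1 identifies a drift $c$ for which (1) preserves the probability measure

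$$
\pi(\mathrm d\mathbf x,\mathrm d\mathbf v)\propto e^{-\beta(f(\mathbf x)+g(\mathbf v))}\,\mathrm d\mathbf x\,\mathrm d\mathbf v .
$$

The original proof quotes a fractional Fokker-Planck equation for the density of the process and verifies that the density of $\pi$ is a stationary solution. This property is called *infinitesimal* invariance. To conclude that the law of the process stays equal to $\pi$, one also needs a uniqueness theorem for the equation, or a substitute for one. Most of the work in a complete proof lies in this step.

**Contributions:** We prove the invariance of $\pi$ directly. The tools are Fourier inversion, a change of variables, Taylor's formula, and the classical compactness argument for Euler schemes, which we include. We use no Fokker-Planck theory, generator, Itô formula or Lyapunov function, and no result of the original paper. We also point out a factor $\beta$ that is present in the original proof but missing from the printed statement, and we show that it cannot be dropped.

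## 2. Technical Background & Related Work

Let $\alpha\in(0,2]$. The components of $\mathrm L^\alpha$ are independent Lévy processes, each with characteristic function $e^{-t|\omega|^\alpha}$ at time $t$. With $\mathbf z=(\mathbf x,\mathbf v)$, we write (1) as $\mathrm d\mathbf z_t=b(\mathbf z_t)\,\mathrm dt+\mathrm dN_t$, where

$$
b(\mathbf z):=\big(\nabla g(\mathbf v),\,-\nabla f(\mathbf x)-\gamma c(\mathbf v,\alpha)\big),\qquad N_t:=\big(0,\,(\gamma/\beta)^{1/\alpha}\mathrm L^\alpha_t\big).
$$

Let $\theta=(\xi,\omega)$ be the Fourier variable dual to $(\mathbf x,\mathbf v)$, and let $\hat u(\theta)=\int e^{-i\theta\cdot\mathbf z}u(\mathbf z)\,\mathrm d\mathbf z$. Then

$$
\mathbb E\,e^{-i\theta\cdot N_t}=e^{-t\lambda(\theta)},\qquad \lambda(\theta):=\frac\gamma\beta\sum_{j=1}^d|\omega_j|^\alpha .\tag{2}
$$

The Riesz derivative $\mathcal D^s_{v_j}$ is the Fourier multiplier $|\omega_j|^s$. We only need the combination $\mathcal D^{\alpha-2}_{v_j}\partial_{v_j}$, whose multiplier $i\omega_j|\omega_j|^{\alpha-2}$ is locally integrable for every $\alpha>0$. It therefore sends every integrable function to a tempered distribution.

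We call (1) *well posed* if, for each initial law, it has a non-exploding weak solution that is unique in law. This is the usual sense in which an SDE defines a Markov process. Uniqueness is then also local: a process that solves (1) until it leaves a ball has, up to that time, the law of the Markov process. Indeed, it can be continued from the exit time by a fresh solution (cf. Ethier & Kurtz, 1986, Theorem 4.6.1).

Drifts that steer a Lévy-driven SDE to a prescribed distribution were studied by Eliazar & Klafter (2003), Şimşekli (2017) and Ye & Zhu (2018). For the overdamped dynamics, Oechsler (2023, Remark 3.3) explains why the Fokker-Planck calculation alone does not give invariance.

There are three standard ways to finish such a calculation. The first is Echeverría's theorem on well-posed martingale problems (Echeverría, 1982; Ethier & Kurtz, 1986, Theorem 4.9.17). The second is the superposition principle for non-local operators (Röckner et al., 2020). The third is to show that test functions form a core of the generator, a property that Knopova et al. (2026) take as a hypothesis. For the overdamped dynamics with rotationally invariant noise and a class of radial potentials, Huang et al. (2021) prove both invariance and exponential ergodicity.

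## 3. Invariance of the Boltzmann-Gibbs Measure

The drift of FULD is given, for $1\le j\le d$, by

$$
(c(\mathbf v,\alpha))_j:=\frac{\mathcal D^{\alpha-2}_{v_j}\big(\psi(\mathbf v)\,\partial_{v_j}g(\mathbf v)\big)}{\psi(\mathbf v)}=-\frac{\mathcal D^{\alpha-2}_{v_j}\partial_{v_j}\psi(\mathbf v)}{\beta\,\psi(\mathbf v)},\qquad \psi:=e^{-\beta g}.\tag{3}
$$

The original theorem lists no hypotheses. Its statement presupposes that $\pi$ is a probability measure and that (1) defines a Markov process, and its proof differentiates $f$, $g$ and $c$. We make these conventions explicit, asking only for continuity of $c$.

**Assumption 1.** The functions $f$ and $g$ are $C^1$, the functions $e^{-\beta f}$ and $e^{-\beta g}$ are integrable, (3) defines a continuous function, and (1) is well posed.

The last condition holds, for example, if $b$ is locally Lipschitz and solutions do not explode. We place no bound on the growth of $b$. This matters for the Gaussian kinetic energy, where $c$ grows faster than any polynomial when $\alpha<2$.

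**Theorem 1** (Şimşekli et al., 2020). *Let $d\ge1$, $\alpha\in(0,2]$ and $\beta,\gamma>0$. Under Assumption 1, $\pi$ is invariant for (1): if $\mathbf z_0\sim\pi$, then $\mathbf z_t\sim\pi$ for every $t\ge0$.*

The whole proof consists of Sections A and B of the supplementary document.

### 3.1. Implicit Euler discretization and weak convergence

Given a smooth, compactly supported vector field $b_n$ and a starting point $\mathbf z^0$ independent of $N$, consider the scheme

$$
\mathbf z^{k+1}-\eta\,b_n(\mathbf z^{k+1})=\mathbf z^k+N_{(k+1)\eta}-N_{k\eta}.\tag{4}
$$

We always take $\eta\sup\|\nabla b_n\|<1$. By the contraction principle and the inverse function theorem, $\mathbf z\mapsto\mathbf z-\eta b_n(\mathbf z)$ is then a diffeomorphism of $\mathbb R^{2d}$ with positive Jacobian, so (4) is well defined.

The advantage of an implicit step is that its action on densities is explicit. If $\mathbf z^k$ has density $q$, then by a change of variables $\mathbf z^{k+1}$ has density

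$$
Tq(\mathbf z):=\mathbb E\big[q\big(\mathbf z-\eta b_n(\mathbf z)-N_\eta\big)\big]\,\det\big(I-\eta\nabla b_n(\mathbf z)\big).\tag{5}
$$

Three terms of order $\eta$ appear in (5), coming from the noise, the shift and the Jacobian. For the Gibbs density, they will cancel by the product rule.

To return to continuous time, we use the following form of the convergence of Euler schemes. It does not depend on the special form of $b$ or $\pi$. Let $B=\{\|\mathbf z\|<R\}$, and let $\chi$ be a smooth, compactly supported function equal to $1$ on $B$.

**Proposition 1.** *Let Assumption 1 hold, let $\mathbf z_0\sim\pi$, and fix $t>0$. Suppose that $b_n\to\chi b$ uniformly. For each $n$, run (4) with $\eta=t/K_n$, where $K_n\to\infty$ and the law of $\mathbf z^0$ tends weakly to $\pi$. Then, for every continuous $h:\mathbb R^{2d}\to[0,1]$,*

$$
\mathbb E\Big[h(\mathbf z_t);\ \sup_{s\le t}\|\mathbf z_s\|<R\Big]\le\liminf_{n\to\infty}\mathbb E\big[h(\mathbf z^{K_n});\ \mathbf z^0,\dots,\mathbf z^{K_n}\in B\big].
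$$

### 3.2. The inverse temperature

The statement printed by Şimşekli et al. (2020) has $\psi=e^{-g}$ in the first expression of (3). Their proof uses $\partial_{v_j}\psi=-\beta\psi\,\partial_{v_j}g$, that is, $\psi=e^{-\beta g}$, and we have followed the proof. The two choices give the same drift when $\beta=1$ or $\alpha=2$. In general the factor $\beta$ is necessary.

**Proposition 2.** *Let $d=1$, $\alpha=1$, $\beta=2$, $f(x)=x^2/2$ and $g(v)=\log(1+v^2)$. If $c=\mathcal D^{-1}(\psi g')/\psi$ with $\psi=e^{-g}$, then (1) is well posed but $\pi$ is not invariant.*

### 3.3. Connections to existing proofs

Several ingredients of our argument are known:

- Identity (6) below is the calculation of Şimşekli et al. (2020), which takes one line in Fourier variables.
- Smoothing a density and its flux with the same kernel is a device from proofs of the superposition principle (Ambrosio et al., 2005, Chapter 8; Figalli, 2008; Röckner et al., 2020).
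- Proving an inequality first, and then using conservation of mass, is familiar for diffusions (Stannat, 1999).
- Implicit Langevin steps have been analyzed as sampling algorithms, for instance by Wibisono (2019).
- Proposition 1 is the compactness argument of Skorokhod (1965).

The step that we have not found elsewhere is the pointwise bound (8) for the implicit scheme killed outside a ball. It takes over the role of both the Fokker-Planck equation and the theorems recalled in Section 2. In particular, a proof by superposition still has to identify the law of each smoothed SDE through a uniqueness theorem for its forward equation. Here an induction on the number of steps suffices. Because (8) is only an upper bound, paths that leave the ball can be discarded, and no estimate at infinity is needed.

## 4. Conclusion and Future Directions

We derived the invariance theorem for FULD from a first-order expansion of one implicit Euler step. The constant in that expansion depends on the ball and on the smoothing scale, and we did not need to track it. Doing so for specific $f$ and $g$ could lead to quantitative bounds on the bias of implicit discretizations of FULD.

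---

# Supplementary Document

## A. Proof of Theorem 1

Let $\rho$ be the density of $\pi$. Fix $t>0$, and let $B$ and $\chi$ be as in Section 3.1.

**The noise.** By (3), the flux $\rho b$ equals $\beta^{-1}\big(-\nabla_{\mathbf v}\rho,\ \nabla_{\mathbf x}\rho+\gamma(\mathcal D^{\alpha-2}_{v_j}\partial_{v_j}\rho)_{j\le d}\big)$. Hence, in the sense of distributions,

$$
\widehat{\operatorname{div}(\rho b)}=\frac1\beta\Big(\xi\cdot\omega-\omega\cdot\xi-\gamma\sum_j|\omega_j|^\alpha\Big)\hat\rho=-\lambda\hat\rho.\tag{6}
$$

Let $\kappa_n$ be a smooth probability density supported in $\{\|\mathbf z\|\le1/n\}$, and set

$$
\rho_n:=\kappa_n*\rho,\qquad J_n:=\kappa_n*(\rho b),\qquad b_n:=\chi J_n/\rho_n .
$$

These functions are smooth, and $\rho_n\to\rho$ in $L^1$. Since $\rho$ and $b$ are continuous and $\rho>0$, we also have $b_n\to\chi b$ uniformly.

By (2) and (6), the function $\mathbb E\rho_n(\cdot-N_\eta)-\rho_n-\eta\operatorname{div}J_n$ has Fourier transform $(e^{-\eta\lambda}-1+\eta\lambda)\hat\kappa_n\hat\rho$. This is at most $\eta^2\lambda^2|\hat\kappa_n|$ in modulus, and $\lambda^2\hat\kappa_n$ is integrable. For fixed $n$, Fourier inversion therefore gives

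$$
\mathbb E\rho_n(\cdot-N_\eta)=\rho_n+\eta\operatorname{div}J_n+O(\eta^2)\quad\text{uniformly on }\mathbb R^{2d}.\tag{7}
$$

**One step.** On $B$ we have $J_n=\rho_nb_n$. Insert (7) into (5) and apply Taylor's formula. Uniformly on $B$,

$$
T\rho_n=\rho_n+\eta\big(\operatorname{div}(\rho_nb_n)-b_n\cdot\nabla\rho_n-\rho_n\operatorname{div}b_n\big)+O(\eta^2)=\rho_n+O(\eta^2).
$$

Since $\inf_B\rho_n>0$, there is a constant $C_n$ such that $T\rho_n\le(1+C_n\eta^2)\rho_n$ on $B$ for all small $\eta$.

**Many steps.** Start (4) from $\mathbf z^0\sim\rho_n$, and let $q_k$ be the density of the measure $\mathbb P(\mathbf z^k\in\cdot\,;\ \mathbf z^0,\dots,\mathbf z^k\in B)$. Then $q_0=\mathbf 1_B\rho_n$ and $q_{k+1}=\mathbf 1_BTq_k$. As $T$ is linear and preserves order, induction gives

$$
q_k\le(1+C_n\eta^2)^k\rho_n .\tag{8}
$$

Take $\eta=t/K_n$, with $K_n\ge n$ so large that (8) applies and $C_nt^2/K_n\le1/n$. Then $q_{K_n}\le e^{1/n}\rho_n$. For $\mathbf z_0\sim\pi$ and continuous $h:\mathbb R^{2d}\to[0,1]$, Proposition 1 yields

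$$
\mathbb E\Big[h(\mathbf z_t);\ \sup_{s\le t}\|\mathbf z_s\|<R\Big]\le\lim_{n\to\infty}e^{1/n}\int h\rho_n=\int h\,\mathrm d\pi .
$$

The process does not explode, so letting $R\to\infty$ gives $\mathbb E\,h(\mathbf z_t)\le\int h\,\mathrm d\pi$. The same bound for $1-h$ is the reverse inequality. Hence $\mathbf z_t\sim\pi$. ∎

## B. Proof of Proposition 1

Pass to a subsequence that attains the lower limit. Write $\eta_n=t/K_n$, and interpolate the $n$-th scheme on $[0,t]$ by

$$
A^n_s:=\mathbf z^0+\int_0^sb_n\big(\mathbf z^{\lceil r/\eta_n\rceil}\big)\,\mathrm dr,\qquad Y^n:=A^n+N,
$$

so that $Y^n_{k\eta_n}=\mathbf z^k$. The paths $A^n$ have a common Lipschitz constant and tight initial values. By the Arzelà-Ascoli theorem, the pairs $(A^n,N)$ are therefore tight in $C[0,t]\times D[0,t]$, where $D[0,t]$ is the space of càdlàg paths with the Skorokhod topology.

Along a further subsequence, Skorokhod's representation gives copies $(A^n,N^n)$ that converge almost surely to a pair $(A,N)$. Since $A$ is continuous, $Y^n\to Y:=A+N$ in $D[0,t]$. In particular, $\mathbf z^{\lceil r/\eta_n\rceil}\to Y_r$ at each continuity point $r$ of $Y$, hence for almost every $r$. Bounded convergence gives

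$$
Y_s=Y_0+\int_0^s(\chi b)(Y_r)\,\mathrm dr+N_s,\qquad Y_0\sim\pi .
$$

The limit does not anticipate the noise. Indeed, if $s+\eta_n<s'$, then $(A^n,N^n)$ restricted to $[0,s]$ is independent of the increments of $N^n$ after time $s'$. This independence passes to the limit because $N$ has no fixed jump times, and it extends to $s'=s$ by right continuity.

Thus $Y$ is a weak solution of (1) on $[0,t]$ until it leaves $B$. By uniqueness, it has the law of $(\mathbf z_s)$ up to that time. So the left side of the claimed inequality equals $\mathbb E[h(Y_t);\ \sup_{s\le t}\|Y_s\|<R]$.

Finally, convergence in $D[0,t]$ implies that $Y^n_t\to Y_t$ and $\sup_s\|Y^n_s\|\to\sup_s\|Y_s\|$. On the event $\{\sup_s\|Y_s\|<R\}$, all iterates therefore lie in $B$ for large $n$, and $h(\mathbf z^{K_n})\to h(Y_t)$. Fatou's lemma gives the claim. ∎

## C. Proof of Proposition 2

Here $\psi(v)=(1+v^2)^{-1}$, so $\hat\psi(\omega)$ is a multiple of $e^{-|\omega|}$. Both $\mathcal D^{-1}(\psi g')=-\mathcal D^{-1}\psi'$ and $v\psi$ have Fourier transform $-i\operatorname{sgn}(\omega)\hat\psi(\omega)$. Hence $c(v,1)=v$. The drift $b$ is globally Lipschitz, so (1) is well posed, and

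$$
\frac\gamma2\,\mathrm L^1_t=v_t-v_0+\int_0^t(\gamma v_s+x_s)\,\mathrm ds .
$$

The measure $\pi\propto e^{-x^2}(1+v^2)^{-2}\,\mathrm dx\,\mathrm dv$ has finite first moments. If it were invariant, the right side would be integrable for the process started from $\pi$. This is impossible, because for $t>0$ the left side is a Cauchy random variable. ∎
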